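# A Worst-Case Exponential Gap between Additive and Product Quantization at Equal Codebook Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Product quantization (PQ) keeps its codebooks in mutually orthogonal subspaces, while additive quantization (AQ) drops this restriction. Mukherjee, Ravi, Peng and Singh used orthogonality to write PQ as a spectral problem and to optimize its subspaces. We show that, in the worst case, no such optimization recovers a constant fraction of what AQ achieves with two codebooks of the same size, unless the codes become exponentially longer.

For every fixed $\varepsilon>0$ and all large $h$, we construct unit vectors in dimension $\Theta_\varepsilon(h)$ that two additive codebooks of size $h$ encode exactly, using $2\log_2h$ bits. Every product quantizer with codebooks of size at most $h$ needs $\Omega_\varepsilon(h)$ bits to capture more than an $\varepsilon$ fraction of their energy.

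We also bound how large the gap can be. Suppose that two codebooks of size $h$ encode a dataset exactly and that its norms lie in $[1/2,2]$. Then PQ captures a $1-\varepsilon$ fraction with $O_\varepsilon(h)$ bits, so our bound on the code length is tight. Moreover, for $1<\beta\le2$, a single codebook with $O_\varepsilon(h^\beta)$ words captures a fraction $1-1/\beta-\varepsilon$. The value $1-1/\beta$ is best possible at $\beta=1$ and in the limit as $\beta$ increases to 2.

## 1. Introduction

Large nearest neighbor systems usually store short codes in place of the original vectors. A common design writes each vector approximately as a sum of words taken from a few small codebooks, so that distances to a query can be assembled from lookup tables. In product quantization [10], the codebooks lie in mutually orthogonal subspaces. Cartesian k-means [14] and optimized PQ [7] learn these subspaces from the data. Additive quantization [3] allows arbitrary codebooks. Composite quantization [17] asks only that the cross term between the selected words be the same for all data points.

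Mukherjee, Ravi, Peng and Singh [13] make a case for keeping orthogonality. They write the energy captured by PQ as a trace objective in the subspaces and the cluster assignments, optimize it by spectral steps, and report accuracy competitive with the non-orthogonal methods. This leaves open what orthogonality costs when their objective is maximized exactly.

**Scope of this paper.** We study the first nontrivial case, in which AQ has two codebooks and makes no error. Call a data matrix $X=[x_1\cdots x_n]\in\mathbb R^{d\times n}$ *$h$-additive* if $1/2\le\|x_i\|\le2$ for all $i$ and every $x_i$ lies in $A+B$, for two sets $A,B\subset\mathbb R^d$ of size at most $h$.

A *product quantizer* consists of mutually orthogonal subspaces $U_1,\dots,U_m$, of any dimensions, and finite codebooks $\mathcal C_j\subset U_j$. It maps $x_i$ to a nearest point $\hat x_i$ of $\mathcal C_1+\dots+\mathcal C_m$. Its *code length* is $\ell=\sum_j\log_2|\mathcal C_j|$, and its *gain* is the fraction of energy it captures:

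$$1-\frac{\sum_i\|x_i-\hat x_i\|^2}{\|X\|_F^2}.\tag{1}$$

Up to normalization, the gain is the quantity from which the objective of [13] is derived.

One might expect a constant gain on $h$-additive data, even from a single codebook of size $O(h)$. The data have rank at most $2h$, and a sum $a+b$ usually correlates with $a$ or with $b$. This expectation is false.

**Contributions.**

**a)** For fixed $\varepsilon>0$ and large $h$, there is $h$-additive data on which every product quantizer with codebooks of size $O(h)$ and gain above $\varepsilon$ needs $\Omega(h)$ bits (Theorem 3.2). AQ needs $2\log_2h$ bits. With the number of subspaces counted in place of bits, the theorem also covers the relaxed spectral model of [13]. The constant depends doubly exponentially on $1/\varepsilon$, so the result is asymptotic.

**b)** On a second dataset, gain above $1/2+\varepsilon$ needs $\Omega(\varepsilon^4h)$ bits, even with codebooks of size $\varepsilon h^2/4$ (Theorem 3.4).

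**c)** Every $h$-additive dataset admits gain $1-\varepsilon$ with $O_\varepsilon(h)$ bits (Proposition 4.1). A single codebook achieves gain $1-1/\beta-\varepsilon$ with $O_\varepsilon(h^\beta)$ words, for $1<\beta\le2$, and gain $\Omega(1/\log h)$ with $h$ words (Theorem 4.4).

Thus in (a), none of the three parameters (code length, codebook size and gain) can be improved by a power of $h$. In (b), the constant $1/2$ is optimal.

**Background and Related Work.** The comparisons between AQ and PQ in [3, 13] are experimental. Recent theory compares PQ with scalar and unstructured vector quantization [6], or optimizes PQ under a Gaussian model [12].

Two separations are elementary. An unstructured codebook can memorize data that PQ cannot, but it stores many more words. Also, on a line, AQ can have zero error while PQ with codebooks of the same size has positive error, although the gain of PQ is then close to 1. We know of no earlier result that excludes a constant gain on $h$-additive data.

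Our example uses the $\mathbb Z/2$-homology cover of a graph of large girth. Arzhantseva, Guentner and Špakula [2] used these covers, with their natural embedding in a cube, to solve a problem in coarse geometry. Ostrovskii [15] used them to embed graphs of large girth in $\ell_1$. The cover and the cube embedding are taken from these papers. We observe that the usual exponential kernel makes all edge vectors nearly orthogonal, and we turn this into a bound for all orthogonal decompositions.

The closest precursor of Theorem 4.4 is the spanner theorem of Har-Peled, Indyk and Sidiropoulos [9]. It implies that about $N^\beta$ lines approximate all differences of $N$ points with squared cosine $\Omega(\beta-1)$. Our constant $1-1/\beta$ corresponds to the exponent of data-dependent hashing [1]: if $\beta-1=1/(2c^2-1)$, then $1-1/\beta=1/(2c^2)$. Our proof is variational. It uses a damped form of the $p$-spectral radius (see [11]), in the spirit of Tomon's $\alpha$-maximal subgraphs [16].

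## 2. An initial example based on graph covers

### 2.1. Preliminaries

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean or operator norm. We work with the objective

$$\Psi(X)=\sum_{j=1}^m\operatorname{tr}\big(W_jXH_jH_j^TX^T\big),\qquad W_j\succeq0,\quad\sum_jW_j\preceq I,\quad H_j\ge0,\quad H_j^TH_j=I.\tag{2}$$

A choice of $(W_j,H_j)_{j\le m}$ is *$(m,K)$-feasible* if it satisfies these constraints and each $H_j$ has at most $K$ columns. The columns of $H_j$ necessarily have disjoint supports.

Taking the $W_j$ to be projections gives the biresolution model of [13]. General $W_j$ include its semidefinite relaxation [13, Eq. (18)]. Relaxations of this type need not be tight [8], and we do not assume that they are.

The *indicator matrix* of a partition of the data has one column $\mathbf 1_S/\sqrt{|S|}$ for each part $S$. The next lemma combines the reformulation in [13] with a count of the subspaces.

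**Lemma 2.1.** *Let $K\ge h\ge2$. A product quantizer with code length $\ell$ and codebooks of size at most $K$ has gain at most $\Psi(X)/\|X\|_F^2$ for some $(m,K)$-feasible choice in which the $H_j$ are indicator matrices and $m\log h\le\log h+2\ell$.*

*Proof.* While two codebooks have size at most $\sqrt h$, replace them by their sumset, in the sum of their subspaces. This changes neither the reconstructions nor $\ell$, and all sizes stay at most $K$. At the end, all but at most one of the $m$ codebooks have size above $\sqrt h$. Hence $(m-1)\log_2h\le2\ell$.

Let $W_j$ be the projection onto $U_j$, and write $\hat x_i=\sum_jc_j(i)$ with $c_j(i)\in\mathcal C_j$. By orthogonality,

$$\|x_i\|^2-\|x_i-\hat x_i\|^2=\sum_j\big(2\langle W_jx_i,c_j(i)\rangle-\|c_j(i)\|^2\big).$$

If $S$ is the set of points that use a given word of $\mathcal C_j$, their $j$th terms add up to at most $\|\sum_{i\in S}W_jx_i\|^2/|S|$. Summing over $S$ and $j$ gives (2). □

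Clustering captures little from nearly orthogonal vectors.

**Lemma 2.2.** *Let $Z$ have $n$ unit columns with pairwise inner products at most $\delta$, where $\delta\ge0$. Let $H\ge0$ have at most $K$ nonzero columns, with disjoint supports and norms at most 1. Then $\|ZH\|_F^2\le K+\delta n$.*

*Proof.* Each nonzero column $y$ of $H$ satisfies $\|Zy\|^2\le\|y\|^2+\delta\|y\|_1^2\le1+\delta|\operatorname{supp}y|$. □

### 2.2. Many nearly orthogonal sums

We therefore look for two codebooks with many more nearly orthogonal sums than words.

**The case $\delta=1/2$.** Take the $h^2$ vectors

$$(e_a+e_{h+b})/\sqrt2\in\mathbb R^{2h},\qquad1\le a,b\le h.\tag{3}$$

Their pairwise inner products are $0$ or $1/2$.

**General case.** For small $\delta$, even two sums that share a word must be nearly orthogonal. We arrange this with long words that almost cancel.

**Lemma 2.3.** *Let $0<\delta\le1/8$, let $\Delta\ge3$ be an integer, and put $g=1+\lceil\log(1/\delta)/(2\delta)\rceil$. For some $s$ with $n_0:=\Delta s\le\exp(3\Delta^{g+1})$, there are sets $A_0,B_0\subset\mathbb R^{n_0}$ of size $s$ and $n_0$ unit vectors of the form $a+b$, with $a\in A_0$ and $b\in B_0$, whose pairwise inner products have absolute value at most $\delta$. The value $\langle a,b\rangle$ is the same for all these vectors.*

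*Proof.* By Erdős and Sachs [5], there is a $\Delta$-regular graph $(V,E)$ with girth at least $g$ and at most $4\Delta^g$ vertices. Fix $v_0\in V$. Let $\partial:\mathbb F_2^E\to\mathbb F_2^V$ be the linear map sending an edge to the sum of its ends. Define

$$\Omega=\{x\in\mathbb F_2^E:\ \partial x=\mathbf 1_{v_0}+\mathbf 1_v\text{ for some }v\in V\}.$$

The vertex $v=v(x)$ is determined by $x$, and $0\in\Omega$.

For each edge $e=vv'$ at $v=v(x)$, join $x$ to $x+\mathbf 1_e$ by an edge labeled $e$. Since $v(x+\mathbf 1_e)=v'$, this defines a $\Delta$-regular graph on $\Omega$. It is bipartite according to the parity of the Hamming weight. So it has the same number $s\le2^{|E|}$ of vertices on each side, and $n_0=\Delta s$ edges. The bound on $n_0$ follows from $|E|\le2\Delta^{g+1}$.

Two distinct edges with the same label $e=vv'$ are far apart. Indeed, let $x\ne y$ be their ends with $v(x)=v(y)=v$. Then $\partial(x+y)=0$, so the support of $x+y$ contains a cycle of $(V,E)$. Hence $x$ and $y$ differ in at least $g-1$ coordinates other than $e$.

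Choose unit vectors $u_0,u_1\in\mathbb R^2$ with inner product $1-2\delta$, and set

$$\varphi(x)=\frac1{2\sqrt\delta}\bigotimes_{f\in E}u_{x_f},\qquad\omega=\frac{u_0-u_1}{2\sqrt\delta}.$$

Then $\|\omega\|=1$ and $|\langle\omega,u_0\rangle|=|\langle\omega,u_1\rangle|=\sqrt\delta$. Let $A_0$ consist of the vectors $\varphi(x)$ for even $x\in\Omega$, and let $B_0$ consist of the vectors $-\varphi(x)$ for odd $x\in\Omega$.

An edge with even end $x$ and label $e$ gives the sum $\varphi(x)-\varphi(x+\mathbf 1_e)$. This is a tensor product with $\pm\omega$ in position $e$ and $u_{x_f}$ in every other position $f$, so it is a unit vector. Consider two such vectors.

- If their labels differ, the two labeled positions each contribute a factor $\pm\sqrt\delta$ to the inner product. Its absolute value is at most $\delta$.
- If their labels agree, at least $g-1$ positions contribute a factor $1-2\delta$. The absolute value is at most $e^{-2\delta(g-1)}\le\delta$.

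On every edge, $\langle a,b\rangle=-(1-2\delta)/(4\delta)$. Finally, the $2s\le n_0$ words span a space that embeds isometrically in $\mathbb R^{n_0}$. □

## 3. Ruling out orthogonal subspaces

Lemmas 2.2 and 2.3 show that one codebook captures little. Many codebooks could still do well by specializing to different subspaces. For instance, (3) is encoded exactly by a product quantizer with $m=2$. We prevent this by mapping the data at random into a smaller space, where all subspaces behave alike.

### 3.1. Controlling all subspaces at once

We use the standard tail bound for Gaussian quadratic forms (see [4, Example 2.12]). If $R$ is symmetric and $\zeta$ is a standard Gaussian vector, then for $t>0$,

$$\Pr\big[\zeta^TR\zeta-\operatorname{tr}R>2\|R\|_F\sqrt t+2\|R\|t\big]\le e^{-t}.\tag{4}$$

**Lemma 3.1.** *Let $Y\in\mathbb R^{d\times p}$ have independent $N(0,1/d)$ entries. Let $\mathcal Q$ be a finite set of symmetric $p\times p$ matrices of norm at most 1. With probability at least $0.9$, the following holds for every $m\le d$ such that*

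$$\tau:=\frac{m\log|\mathcal Q|}{pd}+\frac{16d}p\le1.$$

*For all positive semidefinite $Q_1,\dots,Q_m$ in the convex hull of $\mathcal Q$, and all $W_j\succeq0$ with $\sum_jW_j\preceq I$,*

$$\sum_j\operatorname{tr}(W_jYQ_jY^T)\le\max_j\operatorname{tr}Q_j+10p\sqrt\tau.$$

*Proof.* Put $D_Q=YQY^T-(\operatorname{tr}Q/d)I$. Let $\|D\|_{(r)}$ be the sum of the $r$ largest singular values of $D$. It is the maximum of $\operatorname{tr}(V^TDV')$ over $d\times r$ matrices $V,V'$ of norm at most 1. This unit ball has a $1/4$-net of size at most $9^{dr}$. By bilinearity, $\|D\|_{(r)}$ is at most twice the maximum over pairs from the net.

Fix $Q\in\mathcal Q$ and such a pair, and let $T$ be the symmetric part of $V'V^T$. Then $\operatorname{tr}(V^TD_QV')$ is a centered Gaussian quadratic form with matrix $Q\otimes T/d$. This matrix has operator norm at most $1/d$ and Frobenius norm at most $\sqrt{pr}/d$.

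Apply (4) with $t_r=\log|\mathcal Q|+8dr$. Except with probability at most $\sum_{r\ge1}(81e^{-8})^{dr}<0.1$, we get

$$\|D_Q\|_{(r)}\le\frac4d\big(\sqrt{prt_r}+t_r\big)\qquad\text{for all }Q\in\mathcal Q\text{ and }1\le r\le d.$$

By convexity, this extends to the convex hull of $\mathcal Q$.

Let $r_j=\max(1,\lceil\operatorname{tr}W_j\rceil)$. Since $0\preceq W_j\preceq I$, von Neumann's trace inequality gives $\operatorname{tr}(W_jD_{Q_j})\le\|D_{Q_j}\|_{(r_j)}$. Also $\sum_jr_j\le2d$, so $\sum_jt_{r_j}\le\tau pd$. By Cauchy–Schwarz,

$$\sum_j\operatorname{tr}(W_jD_{Q_j})\le4p\big(\sqrt{2\tau}+\tau\big)\le10p\sqrt\tau.$$

The remaining term is $\sum_j(\operatorname{tr}W_j/d)\operatorname{tr}Q_j\le\max_j\operatorname{tr}Q_j$. □

### 3.2. Codebooks of nearly linear size

We now place many independently rotated copies of the example of Lemma 2.3 in one space.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, $L\ge1$ and*

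$$M=\exp\Big((L/\varepsilon)^{C\varepsilon^{-1}\log(1/\varepsilon)}\Big).$$

*For all positive integers $h,d$ with $M\log h\le d\le h/M$, there is an $h$-additive dataset $X$ of unit vectors in $\mathbb R^d$ such that:*

*(i) every $(m,Lh)$-feasible choice with $m\log h\le3d/M$ has $\Psi(X)\le\varepsilon\|X\|_F^2$;*

*(ii) every product quantizer with codebooks of size at most $Lh$ and code length at most $d/M$ has gain at most $\varepsilon$.*

*Proof.* Part (ii) follows from (i) and Lemma 2.1, since $\log h\le d/M$. To prove (i), apply Lemma 2.3 with $\delta=\varepsilon/8$ and $\Delta=\lceil16L/\varepsilon\rceil$. If $C$ is large enough, then $M\ge(250n_0/\varepsilon)^2$. The hypotheses imply $h\ge M$ and $d\ge M$.

*The data.* Let $Z_0$ be the $n_0\times n_0$ matrix whose columns are the unit vectors of Lemma 2.3. Put $k=\lfloor h/s\rfloor$ and $n=kn_0$, so that $h\le\Delta h/2\le n\le\Delta h<h^2$. Let $Z$ be block diagonal with $k$ copies of $Z_0$. Then $\|Z\|^2\le n_0$, and Lemma 2.2 applies to $Z$.

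Take $Y=[Y_1\cdots Y_k]$ as in Lemma 3.1, with $p=n$ and blocks of width $n_0$. Put $S_i=Y_i^TY_i$ and $O_i=Y_iS_i^{-1/2}$. Almost surely each $O_i$ is defined and has orthonormal columns. Set

$$X=[O_1Z_0\ \cdots\ O_kZ_0].$$

Its columns are unit vectors. It is $h$-additive, with $A=\bigcup_iO_iA_0$ and $B=\bigcup_iO_iB_0$.

For a unit vector $z$,

$$\|Y_iz-O_iz\|=\|(S_i^{1/2}-I)z\|\le\|(S_i-I)z\|,\qquad\mathbb E\|(S_i-I)z\|^2=\frac{n_0+1}d.$$

By Markov's inequality, with probability at least $1/2$,

$$\|X-YZ\|_F^2\le4nn_0/d.\tag{5}$$

*A finite family.* Given a feasible $H$, round its entries down to multiples of $1/n$, and call the result $H'$. Each row has at most one nonzero entry, so $\|H-H'\|_F\le n^{-1/2}$. Since $\|H'\|\le1$,

$$\|HH^T-H'H'^T\|\le2n^{-1/2}.\tag{6}$$

A feasible $H$ has at most $n$ columns, so $H'H'^T$ takes at most $(n+1)^{2n}\le h^{4n}$ values. Let $\mathcal Q$ consist of the corresponding matrices $ZH'H'^TZ^T/n_0$. Fix a $Y$ that satisfies both (5) and the conclusion of Lemma 3.1. If $m\log h\le3d/M$, then $m\le d$ and

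$$\tau\le\frac{4m\log h}d+\frac{16d}h\le\frac{28}M.$$

*The estimate.* Take any $(m,Lh)$-feasible choice, and let $\Psi'$ denote (2) with $H_j'$ in place of $H_j$. Lemmas 3.1 and 2.2 give

$$\Psi'(YZ)\le Lh+\delta n+10nn_0\sqrt\tau.$$

The function $\sqrt{\Psi'}$ is a seminorm bounded by the Frobenius norm. So (5) gives $\Psi'(X)\le2\Psi'(YZ)+8nn_0/d$. By (6) and $\sum_jW_j\preceq I$, we have $\Psi(X)\le\Psi'(X)+2\sqrt n$. Together,

$$\frac{\Psi(X)}n\le\frac{2Lh}n+2\delta+20n_0\sqrt\tau+\frac{8n_0}d+\frac2{\sqrt n}\le\frac\varepsilon4+\frac\varepsilon4+\frac{116\,n_0}{\sqrt M}\le\varepsilon.\qquad\square$$

**Corollary 3.3.** *Fix $0<\varepsilon\le1/2$ and $L\ge1$. For all large $h$, each of the following holds on some $h$-additive dataset of unit vectors.*

*(a) With codebooks of size at most $Lh$, gain above $\varepsilon$ requires code length $\Omega_{\varepsilon,L}(h)$.*

*(b) With codebooks of size at most $h(\log h)^c$, for a suitable $c=c(\varepsilon)>0$, gain above $\varepsilon$ requires code length at least $he^{-3\sqrt{\log h}}$.*

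*(c) With codebooks of size at most $h$ and code length at most $he^{-3\sqrt{\log h}}$, the gain is $O\big((\log\log\log h)^2/\log\log h\big)$.*

*Proof.* Take $d=\lfloor h/M\rfloor$, so that $d/M\ge h/(2M^2)$. This gives (a). For (b), replace $L$ by $(\log h)^c$ with $c$ small. For (c), take $L=1$ and replace $\varepsilon$ by a large constant multiple of the stated ratio. In both cases $M\le e^{\sqrt{\log h}}$ for large $h$. □

**Comparison with Composite Quantization [17].** In Theorem 3.2, the cross term $\langle a,b\rangle$ is the same for every data point $a+b$, because the $O_i$ are isometries. So composite quantization is also exact on this data, and a distance to a query costs two table lookups. The gap therefore does not depend on the costlier distance computation of general AQ.

### 3.3. Codebooks of nearly quadratic size

The example (3) has $h^2$ points, which gives too many partitions for the union bound. Birkhoff's theorem lets us replace them by permutations of the $2h$ words.

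**Theorem 3.4.** *Let $0<\varepsilon\le1/2$ and $M=(300/\varepsilon)^2$. For all positive integers $h,d$ with $M\log h\le d\le h/M$, there is an $h$-additive dataset in $\mathbb R^d$ on which every product quantizer with codebooks of size at most $\varepsilon h^2/4$ and code length at most $d/M$ has gain at most $1/2+\varepsilon$.*

*Proof.* Let $Z$ have the $n=h^2$ columns (3). Put $X=YZ$, with $Y$ as in Lemma 3.1 and $p=2h$. Apply (4) with $R=\pm I/d$ and $t=3\log h$. With probability at least $1-2/h$, every $\|x_i\|^2$ is within $\varepsilon/4$ of 1. In that case $X$ is $h$-additive.

For an indicator matrix $H$ we have $HH^T\mathbf 1=\mathbf 1$. Also $Z^T\mathbf 1=\sqrt2\,\mathbf 1$ and $Z\mathbf 1=(h/\sqrt2)\mathbf 1$. Hence $ZHH^TZ^T/h$ is symmetric and doubly stochastic. By Birkhoff's theorem, it lies in the convex hull of

$$\mathcal Q=\{(\Pi+\Pi^T)/2:\ \Pi\text{ a }p\times p\text{ permutation matrix}\}.$$

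Here $\log|\mathcal Q|\le2p\log h$. Fix a $Y$ that satisfies both the norm bounds and the conclusion of Lemma 3.1.

Since $\varepsilon h^2/4\ge h$, Lemma 2.1 applies and gives $m\log h\le3d/M$. Thus $\tau\le14/M$. Lemma 3.1 and Lemma 2.2, with $\delta=1/2$, yield

$$\Psi(X)\le n\Big(\frac12+\frac\varepsilon4+20\sqrt\tau\Big)\le\frac{n(1+\varepsilon)}2.$$

Dividing by $\|X\|_F^2\ge(1-\varepsilon/4)n$ finishes the proof. □

## 4. What Orthogonal Codes Can Always Achieve

The code lengths in Section 3 have the right order in $d$ and $h$. This follows from the familiar method of rotating at random and quantizing each coordinate.

**Proposition 4.1.** *For $0<\varepsilon\le1/2$, every $h$-additive dataset in $\mathbb R^d$ has a product quantizer with gain at least $1-\varepsilon$, codebooks of size at most $83/\varepsilon$, and code length at most $\min(d,2h)\log_2(83/\varepsilon)$.*

*Proof.* The data span a space of dimension $r\le\min(d,2h)$. Choose a uniformly random orthonormal basis $v_1,\dots,v_r$ of it. For a data point $x$, the variable $y=\sqrt r\langle v_j,x\rangle$ has $\mathbb Ey^4\le3\|x\|^4\le48$.

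Round $y$ to the nearest of the points $i\sqrt\varepsilon/2$ with $|i|\le\lceil40/\varepsilon\rceil$. The squared error is at most $\varepsilon/16+y^2\mathbf 1\{|y|>20/\sqrt\varepsilon\}$. Its mean is at most $\varepsilon/16+48\varepsilon/400<\varepsilon/4$. Hence $\mathbb E\|x-\hat x\|^2\le\varepsilon/4\le\varepsilon\|x\|^2$, and some basis achieves the claimed gain. □

We next ask what a single codebook can do. Regard the words of $A$ and $B$ as distinct vertices, adding unused ones so that there are $N=2h$. Put $\varphi(a)=a$ and $\varphi(b)=-b$. Each data point is then a difference $x_e=\varphi(u)-\varphi(v)$ along an ordered pair $e=(u,v)$.

The next lemma reweights any distribution on pairs so that it satisfies a Poincaré inequality, while limiting how much any pair's weight can grow.

**Lemma 4.2.** *Let $\mu$ be a probability distribution on ordered pairs from a set of $N$ vertices. Let $1<\beta\le2$, $\eta>0$ and $\Gamma=e^{1/(2\eta)}N^\beta$. There are probability distributions $w$ on vertices and $\nu$ on pairs, and real numbers $\theta_e$, with the following two properties. First,*

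$$\nu_e\le\Gamma\mu_e\min(w_u,w_v)\qquad\text{for every }e=(u,v).\tag{7}$$

*Second, for any vectors $\xi_u$ with $\sum_uw_u\xi_u=0$, the vectors $S_e=(\xi_u+\xi_v)/2$ and $T_e=\xi_u-\xi_v$ satisfy*

$$\mathbb E_\nu\Big[(\beta-1)\|S_e\|^2+\|(\beta-1)S_e-\theta_eT_e\|^2-\big(\tfrac\beta4+\eta\big)\|T_e\|^2\Big]\le0.\tag{8}$$

*Proof.* For $a,b>0$, define

$$F(a,b)=(ab)^{\beta/2}\exp\big(-\tfrac\eta2\log^2(a/b)\big),$$

and put $F(a,b)=0$ if $ab=0$. With $z=\log(a/b)$, we have on $(0,1]^2$

$$F(a,b)=\min(a,b)^\beta\,e^{\beta|z|/2-\eta z^2/2}\le e^{1/(2\eta)}\min(a,b).$$

In particular, $F$ is continuous on $[0,1]^2$.

Let $w$ maximize $\Phi(w)=\sum_e\mu_eF(w_u,w_v)$ over probability vectors. The uniform vector shows that $\Phi(w)\ge N^{-\beta}$. Hence $\nu_e=\mu_eF(w_u,w_v)/\Phi(w)$ satisfies (7). On the support of $\nu$, put $\theta_e=\eta\log(w_u/w_v)$.

It suffices to prove (8) for scalar $\xi$ and then sum over coordinates. Replace each $w_u$ by $w_ue^{t\xi_u}$. Since $\Phi$ is homogeneous of degree $\beta$, maximality gives, for every scalar $\xi$ and all real $t$,

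$$\mathbb E_\nu\exp\big(t(\beta S-\theta T)-\eta t^2T^2/2\big)\le\Big(\sum_uw_ue^{t\xi_u}\Big)^\beta.$$

Equality holds at $t=0$, so the first derivatives agree there:

$$\mathbb E_\nu[\beta S-\theta T]=\beta\sum_uw_u\xi_u.\tag{9}$$

Now assume $\sum_uw_u\xi_u=0$. Comparing second derivatives gives

$$\mathbb E_\nu\big[(\beta S-\theta T)^2-\eta T^2\big]\le\beta\sum_uw_u\xi_u^2=\mathbb E_\nu\big[\beta S^2+\tfrac\beta4T^2-2\theta ST\big].$$

The equality is (9) applied to the function $\xi^2$. Rearranging, with $\beta^2-\beta=(\beta-1)+(\beta-1)^2$, gives (8). □

To get the sharp constant, we apply (8) to the directions of the points as seen from their geometric median. This removes the cross term that contains $\theta_e$.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $\eta<1$. Let $\varphi$ map the vertices to $\mathbb R^d$, with $x_e=\varphi(u)-\varphi(v)\ne0$ on the support of $\mu$. There is a unit vector $\xi$ such that*

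$$\mu\Big\{e:\ \langle x_e,\xi\rangle^2\ge\big(1-\tfrac1\beta-2\eta\big)\|x_e\|^2\Big\}\ge\frac\eta\Gamma.$$

*Proof.* Let $c$ minimize $\sum_uw_u\|\varphi(u)-c\|$, and put $r_u=\|\varphi(u)-c\|$. The subgradient condition at $c$ gives vectors $\xi_u$ with

$$\|\xi_u\|\le1,\qquad\varphi(u)-c=r_u\xi_u,\qquad\sum_uw_u\xi_u=0.$$

Each pair $e$ in the support of $\mu$ has an end with $r>0$. Let $\sigma_e\le1$ be the largest value of $\langle x_e,\xi_u\rangle^2/\|x_e\|^2$ over such ends $u$. We claim that the integrand in (8) is at least

$$\beta(\beta-1)-(\beta^2+4\eta)\sigma_e.\tag{10}$$

If one end has $r=0$, then $\sigma_e=1$. The integrand is at least $-(\beta+4\eta)$ because $\|T_e\|\le2$, and this equals (10).

Otherwise $\xi_u$ and $\xi_v$ are unit vectors. Put $q=\|T_e\|/2\le1$. Then $S_e\perp T_e$ and $\|S_e\|^2=1-q^2$, so the integrand is at least $\beta(\beta-1)-(\beta^2+4\eta)q^2$. By symmetry, assume $r_u\ge r_v$. We have $x_e=(r_u-r_v)\xi_u+r_vT_e$ and $\langle T_e,\xi_u\rangle=q\|T_e\|$. Therefore

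$$\langle x_e,\xi_u\rangle\ge q\big(r_u-r_v+r_v\|T_e\|\big)\ge q\|x_e\|.$$

Thus $\sigma_e\ge q^2$, which proves the claim.

By (8) and (10),

$$\mathbb E_\nu\sigma_e\ge\frac{\beta(\beta-1)}{\beta^2+4\eta}\ge1-\frac1\beta-\eta,$$

where the last step uses $4(\beta-1)\le\beta^3$. Hence the pairs with $\sigma_e\ge1-1/\beta-2\eta$ have $\nu$-mass at least $\eta$.

Assign each of these pairs to an end that attains $\sigma_e$, and let $E_u$ be the set assigned to $u$. By (7), $\eta\le\Gamma\sum_uw_u\mu(E_u)$. So some $u$ has $\mu(E_u)\ge\eta/\Gamma$, and we take $\xi=\xi_u$. □

**Theorem 4.4.** *There are absolute constants $C,c>0$ such that the following hold for every $h$-additive dataset with $h\ge2$.*

*(a) For $1<\beta\le2$ and $0<\varepsilon\le1/2$, some single codebook of size at most $e^{C/\varepsilon}h^\beta$ has gain at least $1-1/\beta-\varepsilon$.*

*(b) Some single codebook of size at most $h$ has gain at least $c/\log h$.*

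*Proof.* (a) Put $\eta=\varepsilon/22$. Say that a line through the origin *covers* a point if their squared cosine is at least $1-1/\beta-2\eta$. Apply Lemma 4.3 repeatedly, each time to the uniform distribution on the data points not yet covered. After at most $\lceil(\Gamma/\eta)\log(1/\eta)\rceil$ lines, at most $\eta n$ points remain uncovered.

On each line, take as words the multiples of $\sqrt\eta$ in $[-2,2]$. The total number of words is at most $e^{C/\varepsilon}h^\beta$. A covered point $x$ has squared error at most $(1/\beta+2\eta)\|x\|^2+\eta$. Any other point has squared error at most 4, since $0$ is a word. As $n\le4\|X\|_F^2$, the total error is at most $(1/\beta+22\eta)\|X\|_F^2$.

(b) Let $\mu$ be any distribution on the data. Use Lemma 4.2 with $\eta=1$ and $\beta=1+1/\log(2h)$, so that $\Gamma\le9h$. Take $\xi_u=\varphi(u)-\sum_vw_v\varphi(v)$, so that $T_e=x_e$. With $R=2\log(2h)$, inequality (8) gives

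$$\mathbb E_\nu\frac{\|\xi_u\|^2+\|\xi_v\|^2}2=\mathbb E_\nu\Big[\|S_e\|^2+\frac{\|x_e\|^2}4\Big]\le R\,\mathbb E_\nu\|x_e\|^2.$$

Write $G(y,x)=\|x\|^2-\|x-y\|^2$. Define candidate words $y_u=\xi_u/(2R)$ for $u\in A$ and $y_v=-\xi_v/(2R)$ for $v\in B$. Let $G_e$ be the larger of $G(y_u,x_e)$ and $G(y_v,x_e)$. Bounding it below by their average,

$$\mathbb E_\nu G_e\ge\frac{\mathbb E_\nu\|x_e\|^2}{4R}\ge2\gamma,\qquad\text{where }\gamma=\frac1{32R}.$$

So $\mathbb E_\nu[G_e\mathbf 1\{G_e\ge\gamma\}]\ge\gamma$. Using (7) and averaging over $w$ as in Lemma 4.3, we find a single word $y$ with

$$\mathbb E_\mu\big[G(y,x_e)\,\mathbf 1\{G(y,x_e)\ge\gamma\}\big]\ge\frac\gamma{9h}.\tag{11}$$

Start with the word $0$ and run up to $h-1$ rounds. In each round, apply (11) to the uniform distribution on the unmarked points, add $y$ to the codebook, and mark the points with $G(y,x)\ge\gamma$.

If half of the points become marked, the captured energy is at least $\gamma n/2$. Otherwise every round captures at least $\gamma n/(18h)$ from newly marked points, for a total of at least $\gamma n/36$. Since $\|X\|_F^2\le4n$, the gain is at least $\gamma/144$. □

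**Comparison of the bounds.** Consider the best gain of a product quantizer with code length at most $h^{0.99}$, on the worst $h$-additive dataset, as $h\to\infty$. Corollary 3.3 and Theorems 3.4 and 4.4 give the following bounds. In each row, a single codebook already achieves the lower bound.

| Codebook size | Lower bound | Upper bound |
|---|---|---|
| $h$ | $\Omega(1/\log h)$ | $(\log\log h)^{-1+o(1)}$ |
| $h^\beta$, fixed $1<\beta<2$ | $1-1/\beta-o(1)$ | $1/2+o(1)$ |
| $h^2/\log h$ | $1/2-o(1)$ | $1/2+o(1)$ |
| $h^2$ | $1$ | $1$ |

## 5. Summary

Better optimization of orthogonal subspaces cannot close the worst-case gap between PQ and AQ. At equal codebook size, there are data that AQ encodes exactly with $2\log_2h$ bits and on which PQ needs $\Theta(h)$ bits to capture a prescribed constant fraction of the energy. Larger codebooks restore a constant gain, but in the worst case short codes stay near $1/2$ or below until the codebooks have size $\Omega(h^2)$.

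These results do not predict behavior at practical sizes such as $h=256$, and Theorem 4.4 does not provide an efficient algorithm. Two gaps remain open. We do not know the rate at which the gain vanishes in the first row of the table. We also do not know whether $1-1/\beta$ is the true worst-case gain for $1<\beta<2$.

## References

[1] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[2] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012. arXiv:1101.1993.

[3] A. Babenko and V. Lempitsky. Additive quantization for extreme vector compression. In *CVPR*, 2014.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, 1963.

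[6] X. Fang, W. Mou, Y. Yuan, D. Kong, and T. G. J. Rudner. A unified rate-distortion perspective on vector, product, and scalar quantization. arXiv:2609.02107, 2026.

[7] T. Ge, K. He, Q. Ke, and J. Sun. Optimized product quantization for approximate nearest neighbor search. In *CVPR*, 2013.

[8] K. Gilman, S. Burer, and L. Balzano. A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653, 2022.

[9] S. Har-Peled, P. Indyk, and A. Sidiropoulos. Euclidean spanners in high dimensions. In *SODA*, 2013.

[10] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 33(1):117–128, 2011.

[11] L. Kang and V. Nikiforov. Extremal problems for the p-spectral radius of graphs. arXiv:1402.3239, 2014.

[12] E. Liberty, A. Padaki, and A. Ingber. Provably near-optimal PQ in the extended Zador model. arXiv:2611.31579, 2026.

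[13] L. Mukherjee, S. N. Ravi, J. Peng, and V. Singh. A biresolution spectral framework for product quantization. In *CVPR*, 2018.

[14] M. Norouzi and D. Fleet. Cartesian k-means. In *CVPR*, 2013.

[15] M. I. Ostrovskii. Low-distortion embeddings of graphs with large girth. *Journal of Functional Analysis*, 262, 2012. arXiv:1108.2542.

[16] I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*, 2024.

[17] T. Zhang, C. Du, and J. Wang. Composite quantization for approximate nearest neighbor search. In *ICML*, 2014.
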